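\documentclass[letterpaper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{maintheorem}{Theorem~\ref{thm:main}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\mainstatement}{Let $1/d \leq \eps \leq 1/8$.  Already for
  $k = 2$, every Itemset-Frequency-Indicator sketching scheme has size
  \[
    b \geq \frac{d}{64\eps}\log(2\eps d).
  \]}

\begin{document}

\title{A Simpler Lower Bound Proof for\\ Itemset Frequency Indicator Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  An itemset frequency indicator sketch summarizes a database on $d$
  items well enough to tell which sets of $k$ items occur together in
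  an $\eps$ fraction of its rows.  Price~\cite{Pri14} proved that such
  a sketch needs $\Omega(\frac{1}{\eps} d \log(\eps d))$ bits whenever
  $1/d \leq \eps \leq 1/8$, already for $k = 2$.

  We give a simpler proof of the full theorem.  Half of the items occur
  independently, and each of the others is the NOR of $\Theta(1/\eps)$
  of them.  The sketch reveals the inputs of every NOR, and counting
  the choices of inputs gives the bound.
\end{abstract}

\section{Introduction}

We recall only the definitions; see~\cite{LMTU16} for motivation and
background.  A database is a list of rows, possibly with repetitions,
each containing some of $d$ items.

\begin{definition}[Itemset Frequency]
  The frequency $f_T(\D)$ of an itemset $T \subseteq [d]$ in a database
  $\D \in (\{0,1\}^d)^n$ is the fraction of the $n$ rows that contain
  every item of $T$.
\end{definition}

A sketch has to tell frequent itemsets from rare ones without access to
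the database.

\begin{definition}[Itemset-Frequency-Indicator sketches]
  Fix $d$, $k$ and $\eps$.  A \emph{sketching scheme of size $b$}
  consists of a randomized algorithm that turns a database $\D$ into a
  string of $b$ bits, and a query algorithm that answers YES or NO given
  this string and an itemset $T$ of size $k$.  The string is
  \emph{correct} for $\D$ if the answer is always YES when
  $f_T(\D) \geq \eps$ and always NO when $f_T(\D) \leq \eps/2$.  For
  every $\D$, the string must be correct with probability at least
  $3/4$.\footnote{The NO condition is misprinted as
  $f_T(\D) \geq \eps/2$ in~\cite{Pri14}.  We use it only when
  $f_T(\D) = 0$.}
\end{definition}

How small can $b$ be?  For constant $k$, the benchmarks are:
\begin{itemize}
\item a random sample of the rows, with $b = O(\frac{1}{\eps} d \log d)$;
\item a table of the answers to all queries, with $b = O(d^k)$.
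\end{itemize}

Price~\cite{Pri14} showed that $b = \Omega(\frac{1}{\eps} d \log(\eps d))$,
so the sample cannot be improved when $\eps \geq 1/d^{1-\alpha}$ for a
constant $\alpha > 0$.  We prove his theorem in the following explicit
form.

\begin{maintheorem}
  \mainstatement
\end{maintheorem}

Price's proof splits the items into two halves, cuts each half into
$1/\eps$ blocks, and encodes a permutation between each of the
$1/\eps^2$ pairs of opposite blocks.  It then samples rows block by
block, and controls the frequencies by concentration and a union bound.

Our main change is to let every item of the first half occur
independently with probability $\Theta(\eps)$.  An item of the second
half can then encode an \emph{arbitrary} set of $\Theta(1/\eps)$ items,
just by avoiding them.  This removes the blocks and the permutations,
together with their divisibility assumptions.  A smaller change, which
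would also apply to Price's construction, is to list every outcome as a
row instead of sampling.  Each frequency we need is then zero or a
single exact product.  The theorem does not limit the number of rows,
but Remark~\ref{r:rows} shows that $O(\frac{1}{\eps}\log d)$ rows are
still enough, as in~\cite{Pri14}.

The first lower bounds for this problem are due to Liberty, Mitzenmacher,
and Thaler~\cite{LMT14}.  With Ullman~\cite{LMTU16} they obtained
$\Omega(\frac{1}{\eps} k d \log(d/k))$ for a range of $\eps$, by an
argument that needs $k \geq 3$ when $\eps$ is subconstant.  Chierichetti
et al.~\cite{CGK+26} recently gave an elementary proof of an
$\Omega(d^2)$ bound for a different task, estimating the frequencies of
itemsets of all sizes to constant error.  The closest work
is~\cite{Pri14}, and we keep its idea of storing information in the
pairs that never co-occur across the two halves.  The rule that generates
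our rows is also known.  It is the bipartite form of Alon's random
construction for covering the complement of a bounded-degree graph by
cliques~\cite{Alo86}; see~\cite[Section~3.4]{Juk11} and~\cite{Par26}.
What we add is the observation that this rule yields the sketching lower
bound directly.

\section{Notation}

We write $[m] = \{1, \dotsc, m\}$, and $\log$ is to base $2$.  A row
\emph{contains} item $i$ if its $i$th bit is $1$.

\section{Proof}

We first build the databases and then count them.  For $s = 1$ and
distinct sets $A_j$, the rows below are the ones Price samples for
constant $\eps$.

\begin{lemma}\label{l:encode}
  Let $1 \leq s \leq m \leq d/2$ be integers, and let
  $A_1, \dotsc, A_m$ be any $s$-element subsets of $[m]$.  There is a
  database $\D$ on $d$ items such that, for all $i, j \in [m]$,
  \[
    f_{\{i, m+j\}}(\D) = 0 \ \text{ if } i \in A_j,
    \qquad
    f_{\{i, m+j\}}(\D) \geq \frac{1}{4s} \ \text{ if } i \notin A_j.
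  \]
\end{lemma}

\begin{proof}
  Make one row for each $x \in [2s]^m$.  It contains item $i \in [m]$
  exactly when $x_i = 1$, and it contains item $m + j$, for $j \in [m]$,
  exactly when it contains no item of $A_j$.  Any other items are unused.

  If $i \in A_j$, no row contains both $i$ and $m + j$.  If
  $i \notin A_j$, a row contains both exactly when $x_i = 1$ and
  $x_a \neq 1$ for all $a \in A_j$.  These conditions concern $s + 1$
  different coordinates of $x$, so
  \[
    f_{\{i, m+j\}}(\D) = \frac{1}{2s}\Bigl(1 - \frac{1}{2s}\Bigr)^s
    \geq \frac{1}{2s}\Bigl(1 - \frac{s}{2s}\Bigr) = \frac{1}{4s}.
    \qedhere
  \]
\end{proof}

\begin{theorem}\label{thm:main}
  \mainstatement
\end{theorem}

\begin{proof}
  Let $m = \lfloor d/2 \rfloor \geq d/4$ and
  $s = \lfloor 1/(8\eps) \rfloor \geq 1/(16\eps)$.  Then
  $m/s \geq 2\eps d > 1$ and $1/(4s) \geq 2\eps$.

  For each of the $\binom{m}{s}^m$ choices of $(A_1, \dotsc, A_m)$, some
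  $b$-bit string is correct for the database of Lemma~\ref{l:encode}.
  This string determines the choice, since the query $\{i, m + j\}$ is
  answered NO exactly when $i \in A_j$.  Hence
  $2^b \geq \binom{m}{s}^m \geq (m/s)^{ms}$, and
  \[
    b \geq m s \log\frac{m}{s} \geq \frac{d}{64\eps}\log(2\eps d).
    \qedhere
  \]
\end{proof}

This completes the proof.  We close with two variants of the statement.

\begin{remark}[Few rows]\label{r:rows}
  The same bound holds for schemes that only handle databases with $n$
  rows, for any given $n \geq \frac{8}{\eps}\ln d$.  Draw $n$ independent
  uniform rows from the database above.  Pairs of frequency zero keep
  frequency zero.  A pair $\{i, m+j\}$ with $i \notin A_j$ occurs a
  binomial number $X$ of times, with mean $\mu \geq 2\eps n$, and the
  Chernoff bound gives $\Pr[X \leq \mu/2] \leq e^{-\mu/8} \leq d^{-2}$.
  There are fewer than $d^2$ such pairs, so in some sample all of them
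  have frequency above $\eps$.  Use that sample in the proof of
  Theorem~\ref{thm:main}.
\end{remark}

\begin{remark}[Larger itemsets]
  The same bound holds for every $2 \leq k \leq d/2$.  Put the last
  $k - 2$ items in every row and every query, and take
  $m = \lfloor (d - k + 2)/2 \rfloor$, which is still at least $d/4$.
\end{remark}

\end{document}
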